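# Stability and Metastability of Uplink Random Access with Retroactive Interference Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-cell uplink with Poisson arrivals, continuous transmission and Shannon rates has a critical load of one nat/s/Hz when interference is treated as noise. We determine how far this threshold moves if the base station subtracts each decoded signal from its stored past samples, leaving a fraction $\beta$ of its power. We assume received powers bounded above and away from zero, and file sizes with finite mean. With unlimited memory, the critical load is exactly $\ln(1/\beta)/(1-\beta)$, so perfect cancellation stabilizes every load. If the peak per-user signal-to-noise ratio (SNR) is below $1/\beta$, no scheduling, power control or decoding order gives a successive decoder a larger throughput. As this SNR tends to zero, none needs asymptotically less received power. For perfect cancellation and exponential files independent of location, the stationary received power at load $\rho\to\infty$ is asymptotic to $w_0\rho e^{\rho}$, where $w_0$ is the weakest received power. Finally, every finite memory $H$ returns the threshold to one. Between the two thresholds the network is then metastable, with a lifetime at least exponential in $H$.

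## I. Introduction

An uplink that serves many sporadic devices is simplest when each device starts transmitting on arrival and stops when it is acknowledged. AlAmmouri, Andrews and Baccelli [1] found the critical arrival rate of such a cell. It corresponds to one nat/s/Hz, whatever the bounded path loss, the fractional power control and the noise.

In their model, a user leaves when the base station (BS) has decoded its file. At that moment the BS knows the whole signal of this user. It could subtract that signal from the samples already received, which would help every user that overlapped with it. We call this *retroactive cancellation*. It requires no change to the access protocol. This paper determines how much it improves the threshold.

### A. History and Motivation: Interference as Noise

The one-nat limit goes back to the processor-sharing model of Telatar and Gallager [2]. Mukherji et al. [3] found a common stability limit for the unequal-power distributions they considered. Spatial birth-death models with Shannon rates were developed for ad hoc networks in [4], and extended to several classes in [5] and to protection zones in [6]. None of these models cancels interference.

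For the uplink with exponential files, [1] proves the threshold and approximates the stationary regime. It also observes that an overloaded cell can appear stable for a long time. Under full channel inversion and a linearized rate, this time is found numerically to grow only linearly in the SNR.

### B. Related Work: Successive Cancellation

For a fixed population with coordinated powers or rates, successive cancellation attains the Gaussian sum capacity; see, e.g., [7]. Modeling imperfect cancellation by a residual fraction of power is also standard [8]. The value $\ln(1/\beta)/(1-\beta)$ is what the usual chain-rule calculation gives for a large coordinated population, and we claim no novelty for that calculation.

The idea that time offsets can replace coordination of powers appears in Hou et al. [9]. The closest analysis we know is by Truhachev and Schlegel [10], who prove that equal-power streams with regular offsets asymptotically achieve capacity. They leave Poisson offsets outside their analysis. Cancellation in stored slots also underlies frameless Aloha [11]. Recent delay guarantees for successive cancellation [12], [13] concern a given set of transmitters.

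These results do not decide stability under random arrivals. Here the offsets, powers and file sizes are random, and the length of each transmission depends on all the others. Moreover, fluctuations repeatedly produce groups of users that block one another. For example, identical users that start together in an empty cell gain nothing from cancellation.

### C. Summary of Contributions

We assume received powers bounded above and away from zero, and file sizes with finite mean. The first three results assume unlimited memory.

1. The critical load is $\rho_c(\beta)=\ln(1/\beta)/(1-\beta)$ (Theorem 1). The threshold of [1] is the endpoint $\beta=1$.
2. If the peak per-user SNR is below $1/\beta$, this load bounds the throughput of every successive decoding scheme (Theorem 2). As that SNR tends to zero, the uncoordinated network also attains the least possible mean received power to first order (Theorem 3).
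3. For $\beta=0$ and exponential files independent of location, we find the exact asymptotics of the stationary received power in heavy load (Theorem 4).
4. With any finite memory the critical load is one. For $1<\rho<\rho_c(\beta)$, the lifetime is at least exponential in the memory (Theorem 5).

Section II gives the model and Section III the tools. Section IV treats stability, Sections V and VI the stationary regime, and Section VII metastability. Section VIII discusses the results. The longer proofs are in the appendices.

## II. System Model

As in [1], users arrive in a compact cell $\mathcal D$ as a space-time Poisson process of intensity $\lambda$. Put $\Lambda=\lambda|\mathcal D|$. User $i$ arrives at time $a_i$ and is received with constant power $W_i$. In [1], $W_i$ is proportional to $L(x_i)^{1-l}$, where $L$ is the path loss and $l$ is the channel inversion factor. We normalize the powers and the noise $\sigma^2>0$ so that
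$$0<w_0:=\operatorname{ess\,inf}W\le W\le 1 .$$
Thus $1/\sigma^2$ is the peak per-user SNR.

Let $F_i>0$ be the file size in bits multiplied by $\ln(2)/B$, where $B$ is the bandwidth. The pairs $(W_i,F_i)$ are i.i.d. marks, and the mean file size is $1/\mu<\infty$ bits. The load, in nats/s/Hz, is
$$\rho=\Lambda\,\mathbb E F=\frac{\lambda|\mathcal D|\ln 2}{B\mu}.$$
Let $\Phi_t$ be the right-continuous set of active users. Write $N_t=|\Phi_t|$, $W(A)=\sum_{i\in A}W_i$ and $S(t)=W(\Phi_t)$. Then $w_0N_t\le S(t)\le N_t$.

A user transmits until it is decoded. Its power in the stored samples is then multiplied by $\beta\in[0,1]$. If $A$ is the set of undecoded users at time $t$, the sample from time $s<t$ therefore contains the power
$$J_A(s)=\sigma^2+\beta S(s)+(1-\beta)U_A(s),\qquad U_A(s)=\sum_{j\in A:\,a_j\le s}W_j. \tag{1}$$
The information available about user $i\in A$ is
$$I_i(t,A)=\int_{a_i}^t\ln\Big(1+\frac{W_i}{J_A(s)-W_i}\Big)\,ds. \tag{2}$$
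As soon as $I_i(t,A)\ge F_i$, user $i$ is decoded and removed from $A$. This step is repeated at the same instant until no user qualifies. The outcome does not depend on the order, because $I_i$ is nonincreasing in $A$. The case $\beta=1$ is the Shannon-rate model of [1]. We will often use
$$\frac{W}{J}<\ln\Big(1+\frac{W}{J-W}\Big)\le\frac{W}{J-W},\qquad J_A(s)\le\sigma^2+S(s). \tag{3}$$

A BS with *memory* $H$ can cancel only in samples of age at most $H$. It keeps the information obtained from older samples. Formally, $J_A(s)$ in (2) is replaced by $J_{\Phi_{s+H}}(s)$ for $s<t-H$.

An initial condition is a finite set of users, regarded as arriving at time $0$.

**Definition 1 (Stability, as in [1]).** The network is stable if $N_t$ converges in law to a finite random variable whose law is the same for all initial conditions.

We use the two constants
$$\rho_c(\beta)=\frac{\ln(1/\beta)}{1-\beta},\qquad K=\frac{e^{(1-\beta)\rho}-1}{1-\beta e^{(1-\beta)\rho}}\quad\text{for }\rho<\rho_c(\beta). \tag{4}$$
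They are extended by continuity. For $\beta=0$, $\rho_c=\infty$ and $K=e^\rho-1$. For $\beta=1$, $\rho_c=1$ and $K=\rho/(1-\rho)$.

## III. Methodology of Analysis

For $\beta<1$, the locations of the active users no longer form a Markov state, and one departure can trigger many others. We replace the drift analysis of [1] by three tools. The first is a comparison of sample paths.

**Lemma 1.** Consider two networks $\Phi,\Phi'$ with the same memory $H\le\infty$, and let $\nu\ge0$. Suppose that $\Phi'$ has residual fraction $\beta'\ge\beta$ and noise at least $\sigma^2+\nu$. Suppose that its users include all those of $\Phi$, except for a set $E$ with $W(E)\le\nu$. Then $\Phi_t\setminus E\subseteq\Phi'_t$ for all $t$.

The second tool bounds the total rate, even if users are coordinated.

**Definition 2.** A *successive decoding scheme* chooses, by any rule, received powers $W_i(s)\in[0,1]$ with sum $S(s)$, and an order of decoding. For time $s$, it credits user $i$ with a rate of at most
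$$\ln\Big(1+\frac{W_i(s)}{\sigma^2+\beta e_i(s)+u_i(s)}\Big).$$
Here $e_i(s)$ is the power of the users decoded before $i$, and $u_i(s)=S(s)-e_i(s)-W_i(s)$. A user decoded at time $t$ must have total credit at least $F_i$ on $[0,t]$. The total size of the files decoded by time $t$ is denoted by $Y(t)$.

Our network is such a scheme for every $H$. The credit of a user is the integrand of (2) at the moment it is decoded.

**Lemma 2.** The credits of all decoded users for a time at which the received power is $S$ sum to at most $g_0(S):=\ln(1+S/\sigma^2)$. If $\sigma^2+\beta S>\beta$, they also sum to at most
$$g(S):=\int_0^1\frac{S\,du}{\sigma^2-\beta+(\beta+(1-\beta)u)S}. \tag{5}$$
Moreover, $g(S)\to\rho_c(\beta)$ as $S\to\infty$.

*Proof of Lemmas 1 and 2.* See Appendix A. ∎

The third and main tool controls groups of users that block one another. Their name is borrowed from iterative decoding [14]. Extend the arrival process to all real times.

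**Definition 3.** Let $z>0$. A finite set $A$ of users that arrived before $t$ is a *$z$-stopping set* at time $t$ if
$$W_i\int_{a_i}^t\frac{ds}{z+U_A(s)}<F_i\qquad\text{for all }i\in A. \tag{6}$$
Let $X(z)$ be the supremum of $z+W(A)$ over these sets. Its law does not depend on $t$.

By (3), if $\beta=0$ and $H=\infty$, the active users form a $\sigma^2$-stopping set. Define
$$h(y)=\Lambda\,\mathbb E[W\mathbf 1\{F>Wy\}],\qquad T(y)=\int_y^\infty h=\Lambda\,\mathbb E(F-Wy)^+ .$$
Note that $T(0)=\rho$ for every law of the marks.

**Lemma 3.** Let $\theta>0$, and let $\phi:[0,\infty)\to(0,\theta]$ be locally Lipschitz with
$$\phi'(y)\ge\Lambda\,\mathbb E\big[(e^{\phi(y)W}-1)\mathbf 1\{F>Wy\}\big]\quad\text{a.e.} \tag{7}$$
Then, for $v\ge0$,
$$\mathbb P(X(z)>v)\le\frac{\theta}{\phi(0)}e^{1+\theta z-\phi(0)v},\qquad \mathbb EX(z)\le\frac{2+\theta z+\ln(\theta/\phi(0))}{\phi(0)}. \tag{8}$$
In particular, for all $\theta>0$ and $x\ge0$,
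$$\mathbb P\big(X(z)>(1+\theta)e^\rho(z+x)\big)\le(1+\theta)e^{1+\rho-\theta x}, \tag{9}$$
and
$$\mathbb EX(z)\le e^\rho\big(\sqrt{z+1}+\sqrt{\rho+2}\big)^2. \tag{10}$$

*Proof.* The largest stopping set can be reconstructed from its total power by reading the arrivals backward in time. This reconstruction has an exponential supermartingale. See Appendix B. ∎

## IV. Stability Conditions

**Theorem 1.** Let $H=\infty$ and $\beta\in[0,1]$. If $\rho<\rho_c(\beta)$, the network is stable, and the stationary number of users has an exponentially decaying tail. If $\rho>\rho_c(\beta)$, then $\liminf_{t\to\infty} N_t/t>0$ almost surely, from every initial condition. Thus the critical arrival rate is
$$\lambda_c=\frac{B\mu}{\ln(2)|\mathcal D|}\cdot\frac{\ln(1/\beta)}{1-\beta}.$$

The threshold of [1] is multiplied by about $2.56$ for 10 dB of cancellation, and by about $4.65$ for 20 dB. It remains independent of the path loss and the noise. It depends on the file sizes only through their mean.

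Theorem 1 follows from the next three lemmas.

**Lemma 4.** Let $H=\infty$ and $\rho<\rho_c(\beta)$, and start the network empty. For each $\epsilon>0$ there are $c,C>0$, depending only on $\beta,\rho,\epsilon$, such that
$$\mathbb P\big(S(t)>(K+\epsilon)\sigma^2+x\big)\le Ce^{-cx}\qquad\text{for all }t,x\ge0 .$$

**Lemma 5.** Fix $\beta$, $H\le\infty$ and the traffic. Suppose that, for every noise level, the family $(S(t))_{t\ge0}$ of the initially empty network is tight. Then there is a stationary ergodic process $\Phi^*_t$, which is empty with positive probability. From every initial condition, the network coincides with $\Phi^*$ after an almost surely finite time.

**Lemma 6.** Let $\rho_*=\rho_c(\beta)$ if $H=\infty$, and $\rho_*=1$ if $H<\infty$. If $\rho>\rho_*$, then $\liminf_{t\to\infty}N_t/t>0$ almost surely, from every initial condition.

*Proof.* See Appendix C for Lemmas 4 and 5, and Appendix D for Lemma 6. ∎

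The next theorem shows that coordination cannot improve this threshold when the peak SNR is below $1/\beta$.

**Theorem 2.** Let $\sigma^2>\beta$. Every successive decoding scheme satisfies $\limsup_{t\to\infty} Y(t)/t\le\rho_c(\beta)$. If $Y(t_n)/t_n\to\rho<\rho_c(\beta)$ along times $t_n\to\infty$, then
$$\liminf_{n\to\infty}\frac1{t_n}\int_0^{t_n}S(s)\,ds\ge K(\sigma^2-\beta).$$

*Proof.* For $\sigma^2>\beta$, the integrand in (5) is strictly increasing and concave in $S$. Lemma 2 and Jensen's inequality give
$$\frac{Y(t)}{t}\le g\Big(\frac1t\int_0^tS(s)\,ds\Big)\le\rho_c(\beta).$$
For $\beta<1$,
$$g(S)=\frac1{1-\beta}\ln\frac{\sigma^2-\beta+S}{\sigma^2-\beta+\beta S},$$
and for $\beta=1$, $g(S)=S/(\sigma^2-1+S)$. In both cases $g(K(\sigma^2-\beta))=\rho$, which proves the second claim. ∎

## V. Stationary Regime: Low Per-User SNR

Let $S^*=W(\Phi^*_0)$ be the stationary received power. Under full channel inversion, $W\equiv1$ and $S^*$ is the number of active users.

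**Theorem 3.** Let $H=\infty$ and $\rho<\rho_c(\beta)$. For each $\epsilon>0$ there is $C=C(\beta,\rho,\epsilon)$ such that
$$K(\sigma^2-\beta)\le\mathbb ES^*\le(K+\epsilon)\sigma^2+C .$$
Hence $\mathbb ES^*/\sigma^2\to K$ as $\sigma^2\to\infty$. For $\beta=0$, every load and every noise level,
$$\sigma^2e^\rho\le\sigma^2+\mathbb ES^*\le e^\rho\big(\sqrt{\sigma^2+1}+\sqrt{\rho+2}\big)^2. \tag{11}$$

*Proof.* The upper bounds follow from Lemma 4 and from (10). The lower bound is trivial if $\sigma^2\le\beta$. Otherwise, Lemma 5 gives times $t_n\to\infty$ at which the network is empty. At these times all files have been decoded, so $Y(t_n)/t_n\to\rho$. Apply Theorem 2 and the ergodic theorem. ∎

The load is fixed in this limit and need not be small. For $\beta=0$, the theorem says that $\ln(1+\mathbb ES^*/\sigma^2)\to\rho$. Thus the load asymptotically equals the Gaussian sum capacity at the mean received power.

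## VI. Stationary Regime: Heavy Load

At fixed noise, the two sides of (11) differ by a factor of order $\rho$. For the traffic model of [1], the upper bound has the correct order.

**Theorem 4.** Let $\beta=0$ and $H=\infty$, and let $F$ be exponential and independent of $W$. Fix $\sigma^2$ and the law of $W$. Then
$$\frac{S^*}{\rho e^\rho}\longrightarrow w_0\quad\text{in }L^1\text{ as }\rho\to\infty .$$

*Proof.* See Appendix E. ∎

Consequently, the gap to the sum capacity is
$$\ln(1+\mathbb ES^*/\sigma^2)-\rho=\ln(w_0\rho/\sigma^2)+o(1).$$

The intuition is as follows. Uncancelled power is amplified by a factor $e^\rho$ through the users that arrive after it. The relevant past offers roughly $e^\rho$ opportunities for a blocking cluster to form. The largest such cluster acts as a noise of power $w_0\rho$, which eventually exceeds the thermal noise.

## VII. Metastability

The improvement in Theorem 1 requires unlimited memory. With finite memory, the additional stable range becomes metastable.

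**Theorem 5.** Let $H<\infty$ and $\beta\in[0,1]$.

(a) The network is stable if $\rho<1$. If $\rho>1$, then $\liminf_{t\to\infty} N_t/t>0$ almost surely.

(b) Let $1<\rho<\rho_c(\beta)$, start the network empty, and fix all parameters except $H$. For every $\epsilon>0$ there is $c>0$ such that, for all large $H$,
$$\mathbb P\Big(\sup_{t\le e^{cH}}S(t)>\epsilon H\Big)\le e^{-cH}.$$

*Proof.* By Lemma 1, the network is dominated by the one with $\beta=1$, in which memory plays no role. Lemmas 4 and 5 then give stability for $\rho<1$. Lemma 6 gives the rest of (a). For (b), see Appendix F. ∎

## VIII. Discussion and Future Work

### A. Discussion

The one-nat threshold of [1] survives any finite amount of cancellation memory. With unlimited memory, the same uncoordinated users are limited only by the quality of cancellation. When the peak SNR is below $1/\beta$, they achieve the largest throughput available to any successive decoding scheme.

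All these statements use the Shannon-rate idealization of [1]: a file is decoded once its accumulated mutual information reaches its size. Decoding errors, processing time and user identification are not modeled.

### B. Future Work

We have not treated the network exactly at the critical load. We have also not proved a matching upper bound on the lifetime in Theorem 5. A further question is whether the threshold remains explicit with several cells, where each BS cancels only its own users.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Both processes are right-continuous and have finitely many jumps in bounded intervals. Suppose the inclusion first fails at time $t$. Let $i$ be the first member of $\Phi_t\setminus E$ that the second network removes at time $t$. It is removed from a set $A'\supseteq\Phi_t\setminus E$.

The inclusion holds before $t$, and the extra noise covers the power of $E$. Hence, for each $s<t$, the power (1) used in $I'_i(t,A')$ is at least the one used in $I_i(t,\Phi_t)$. This gives the contradiction
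$$F_i\le I_i'(t,A')\le I_i(t,\Phi_t)<F_i. \qquad ∎$$

*Lemma 2.* Fix a time. The intervals $[u_i,u_i+W_i]$ of the decoded users lie in $[0,S]$ and have disjoint interiors. The credit of user $i$ is at most
$$\int_{u_i}^{u_i+W_i}\frac{du}{\sigma^2+\beta e_i+u}.$$
Using $e_i\ge0$ and summing gives $g_0(S)$. On the same interval, $e_i\ge S-u-1$. Using this instead, summing and rescaling $u$ gives (5). Finally, $g(S)$ tends to $\int_0^1du/(\beta+(1-\beta)u)=\rho_c(\beta)$. ∎

## Appendix B: Proof of Lemma 3

Take $t=0$. It suffices to consider the finitely many users of age less than $R$, and then let $R\to\infty$.

*The largest stopping set.* A union of $\zeta$-stopping sets is a $\zeta$-stopping set. Hence there is a largest one, $A_\zeta$, and it is nondecreasing in $\zeta$. Moreover,
$$i\in A_\zeta\iff W_i\int_{a_i}^0\frac{ds}{\zeta+U_{A_\zeta}(s)}<F_i, \tag{12}$$
because any other user satisfying this inequality could be added to $A_\zeta$.

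*Exploration.* Given $v\ge0$, read the arrivals in order of increasing age $r$. Start with $V_0=v$ and $y_0=0$, and let $dy_r/dr=1/V_r$. On meeting a user with $F_i>W_iy_r$, decrease $V$ by $W_i$. Stop with *success* as soon as $V\le z+1/\theta$. Otherwise, stop at age $R$.

Before stopping, the drift of the bounded process $\exp(-\phi(y_r)V_r)$ is
$$e^{-\phi(y_r)V_r}\Big(-\phi'(y_r)+\Lambda\,\mathbb E\big[(e^{\phi(y_r)W}-1)\mathbf 1\{F>Wy_r\}\big]\Big)\le0,$$
where the expectation is over a fresh mark. The stopped process is therefore a supermartingale. On success its value is at least $e^{-1-\theta z}$, so
$$\mathbb P(\text{success from }v)\le e^{1+\theta z-\phi(0)v}. \tag{13}$$

*Removing the dependence on the starting point.* Let $\zeta\in[z,z+1/\theta]$, and explore from $\zeta+W(A_\zeta)$. By (12) and induction over the arrivals, the exploration subtracts exactly the members of $A_\zeta$ until it stops. If it subtracts them all, it reaches $\zeta$. Hence it succeeds.

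The function $\zeta\mapsto W(A_\zeta)$ is nondecreasing and takes finitely many values. These starting points therefore fill a set of Lebesgue measure $1/\theta$, and all are at least $z+W(A_z)$. By Fubini's theorem and (13),
$$\frac1\theta\,\mathbb P\big(z+W(A_z)>v\big)\le\int_v^\infty e^{1+\theta z-\phi(0)v'}\,dv'.$$
This is the tail bound in (8). Integrating its minimum with $1$ gives the bound on the mean.

*An explicit choice.* Define $\phi$ by $1-e^{-\phi(y)}=(1-e^{-\theta})e^{-T(y)}$. Then $0<\phi\le\theta$ and $\phi'=(e^\phi-1)h$. Since $e^{\phi W}-1\le W(e^\phi-1)$, condition (7) holds. Also,
$$\phi(0)\ge(1-e^{-\theta})e^{-\rho}\ge\frac{\theta}{1+\theta}e^{-\rho}.$$
Substituting in (8) gives (9) and
$$\mathbb EX(z)\le(1+\theta)e^\rho\Big(z+1+\frac{\rho+2}{\theta}\Big).$$
Minimizing over $\theta$ gives (10). ∎

## Appendix C: Proofs of Lemmas 4 and 5

### A. Uniform Tail Bound

For $\beta=0$, Lemma 4 follows from (9) with $z=\sigma^2$ and $\theta$ small. Let $\beta>0$. Put $\gamma=1-\beta$ if $\beta<1$, and take $\gamma\in(0,1)$ if $\beta=1$. For $\theta\in(0,1)$, set
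$$\rho'=\frac{\gamma\rho}{1-\theta},\qquad q=\frac{(1+\theta)^2e^{\rho'}-1}{\gamma},\qquad\kappa=\beta q,\qquad\eta=\frac{\beta\theta}2 .$$
Let $\theta\to0$, and then $\gamma\to0$ if $\beta=1$. Since $\rho<\rho_c(\beta)$, the limit $q_0$ of $q$ satisfies $\beta q_0<1$ and $q_0/(1-\beta q_0)=K$. We can therefore fix the parameters so that $\kappa<1$ and $q/(1-\kappa)\le K+\epsilon$.

*One scale.* Fix $M>0$ and put $z=\sigma^2+\beta M$. Set $S=0$ at negative times. Call $t$ *good* if it is not a jump time of $\Phi$ and, for every $r>0$, the set $\{s:S(s)>M\}$ covers at most a fraction $\eta$ of $[t-r,t]$.

At a good time, $S(t)\le M$. Hence $U=U_{\Phi_t}$ satisfies $z\le z+\gamma U\le2z/\beta$. Wherever $S(s)\le M$, we also have $J_{\Phi_t}(s)\le z+\gamma U(s)$. Thus, for $i\in\Phi_t$,
$$\int_{a_i}^t\frac{ds}{J_{\Phi_t}(s)}\ge\int_{a_i}^t\frac{ds}{z+\gamma U(s)}-\frac{\eta(t-a_i)}z\ge(1-\theta)\int_{a_i}^t\frac{ds}{z+\gamma U(s)} .$$
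By (3), $\Phi_t$ is a $z$-stopping set for the marks $(\gamma W,\gamma F/(1-\theta))$, whose load is $\rho'$. Applying (9) with $x=\theta z$ gives
$$\mathbb P(t\text{ is good},\ S(t)>qz)\le C_0e^{-\theta^2z},\qquad C_0=(1+\theta)e^{1+\rho'}. \tag{14}$$

*Times that are not good.* We use the one-sided maximal inequality [15]: for a measurable set $E\subset\mathbb R$,
$$\Big|\Big\{t:\sup_{r>0}\frac{|E\cap[t-r,t]|}{r}>\eta\Big\}\Big|\le\frac{|E|}{\eta}.$$
Fix $t_1>0$, apply this to $E=\{s\in[0,t_1]:S(s)>M\}$, and take expectations. With $p(M)=t_1^{-1}\int_0^{t_1}\mathbb P(S(t)>M)\,dt$, inequality (14) yields
$$p(q\sigma^2+\kappa M)\le\eta^{-1}p(M)+C_0e^{-\theta^2\beta M}.$$

*Iteration.* Let $M_*=q\sigma^2/(1-\kappa)$ and $x\ge1$. Iterating $n$ times gives
$$p(M_*+x)\le\eta^{-n}p(M_*+x\kappa^{-n})+C_0\sum_{j=1}^{n}\eta^{1-j}\exp(-\theta^2\beta x\kappa^{-j}).$$
The first term tends to zero, because $S$ is bounded on $[0,t_1]$ by a Poisson variable. Since $x\kappa^{-j}\ge(x+\kappa^{-j})/2$, the second term is at most $Ce^{-\theta^2\beta x/2}$, where $C$ depends only on $\beta,\rho,\epsilon$.

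By Lemma 1 and a time shift, $\mathbb P(S(t)>M_*+x)$ is nondecreasing in $t$. Letting $t_1\to\infty$ therefore proves the bound for every $t$. Finally, $M_*\le(K+\epsilon)\sigma^2$, and enlarging $C$ covers $x<1$. ∎

### B. Convergence to the Stationary Regime

We use Loynes' construction [16]. Let $\Phi^{(u)}$ be the network started empty at time $u$. By Lemma 1, $\Phi_t^{(u)}$ increases to a set $\Phi^*_t$ as $u\downarrow-\infty$. The process $\Phi^*$ is a shift-equivariant function of the Poisson arrivals, so it is stationary and ergodic. By tightness and $W\ge w_0$, the set $\Phi^*_0$ is almost surely finite.

Suppose that no user arrives in $(0,r]$. By (3), during this interval each active user of each $\Phi^{(u)}$, $u\le0$, collects information at rate at least $w_0/(\sigma^2+W(\Phi_0^*))$. Hence $\Phi^*_r$ is empty, provided $r$ exceeds a finite random variable determined by the arrivals up to time $0$. By independence, $\mathbb P(\Phi^*_r=\emptyset)>0$ for some $r$. So $\Phi^*$ is empty for a positive fraction of the time.

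Now take an initial condition of total power $\nu$. Let $\Phi^{**}$ be the stationary process for the noise $\sigma^2+\nu$. By Lemma 1, only initial users can be active in $\Phi$ while $\Phi^{**}$ is empty. At those times they collect information at rate at least $w_0/(\sigma^2+\nu)$. Hence they all leave in finite time.

At any later time at which $\Phi^{**}$ is empty, $\Phi$ and all the networks $\Phi^{(u)}$ started earlier are empty. Later users do not use earlier samples, so $\Phi=\Phi^*$ from then on. ∎

## Appendix D: Proof of Lemma 6

Choose $\epsilon>0$ and $0<b'<b$ such that
$$\Lambda\,\mathbb E[F\mathbf 1\{b'\le F\le b\}]>\rho_*+2\epsilon.$$
Call a file *regular* if its size lies in $[b',b]$. Let $H_0=H$ if $H<\infty$, and $H_0=0$ otherwise. Put $t_1=1+H_0$, and let $\Pi(s)$ be the number of arrivals in $(s-H_0,s]$. Start the network empty.

*Service under a large backlog.* We claim that there is an $n$ with the following property. If $t\ge t_1$ and
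$$S(s)\ge n(1+\Pi(s)) \tag{15}$$
for all $s\in[t_1,t)$, then
$$Y(t)\le\int_0^{t_1}g_0(S(s))\,ds+(\rho_*+\epsilon)(t-t_1). \tag{16}$$
For $H=\infty$, this follows from Lemma 2.

For $H<\infty$, let $s\in[t_1-H,t-H)$ and $Q=U_{\Phi_{s+H}}(s)$. By (15),
$$Q\ge S(s+H)-\Pi(s+H)\ge n+(n-1)\Pi(s+H).$$
As in Lemma 2, the credits for time $s$ of the users decoded by time $s+H$ sum to at most $g_0(S(s))-g_0(Q)$. A user decoded later has interference at least $Q-1$ in this sample. The credits of all such users therefore sum to at most $Q/(Q-1)$.

Since $g_0(S(s+H))-g_0(Q)\le\Pi(s+H)/Q$, the total credit for time $s$ is at most
$$g_0(S(s))-g_0(S(s+H))+1+\frac2{n-1}.$$
For the other $s\in[0,t]$, use the bound $g_0(S(s))$. On integration the $g_0$ terms telescope, which gives (16) when $2/(n-1)\le\epsilon$.

*Creating the backlog.* Put $\delta=\epsilon w_0/(bn)$. Let $G$ be the event that:

- exactly $k$ users arrive in $(0,1]$, all with regular files, and none arrives in $(1,t_1]$;
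- for all $t\ge t_1$, the regular files arriving in $(t_1,t]$ have total size at least $(\rho_*+2\epsilon)(t-t_1)-C$;
- for all $t\ge t_1$, $\Pi(t)\le C+\delta(t-t_1)$.

Given the first condition, the other two involve only arrivals after $t_1$. By the strong law of large numbers, we can fix $C$ so that $\mathbb P(G)>0$ for every $k$.

On $G$, if (15) holds on $[t_1,t)$, then (16) gives
$$bN_t\ge kb'-t_1g_0(k)-C+\epsilon(t-t_1).$$
Since $g_0(k)=o(k)$, we can fix $k$ so large that this implies $S(t)\ge w_0N_t\ge n(1+\Pi(t))$. Both $S$ and $\Pi$ are right-continuous step functions, so (15) never fails. Hence $\liminf N_t/t\ge\epsilon/b$ on $G$.

By ergodicity, some positive integer time shift of $G$ occurs almost surely. By Lemma 1, the network with any initial condition dominates the network started empty at that time. ∎

## Appendix E: Proof of Theorem 4

Rescale time so that $\mathbb EF=1$ and $\Lambda=\rho$. Then
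$$T(y)=\rho\,\mathbb Ee^{-Wy},\qquad h(y)=\rho\,\mathbb E[We^{-Wy}]\le\rho.$$
Users with $F/W>y$ arrive at rate $T(y)$. As $y\to\infty$, the law of $W$ tilted by $e^{-Wy}$ concentrates at $w_0$. Below, $o(1)$ refers to $\rho\to\infty$, and the constants $c,C>0$ do not depend on $\rho$.

### A. Upper Bound

Fix $w>w_0$ and $\theta>0$. Let
$$\delta(y)=\frac{\mathbb E[We^{-Wy}\mathbf 1\{W>w\}]}{\mathbb E[We^{-Wy}]},$$
which tends to zero as $y\to\infty$. The ratio $(e^{\phi W}-1)/W$ is at most $(e^{\phi w}-1)/w$ when $W\le w$. It is always at most $e^\phi(e^{\phi w}-1)/w$. Writing $\psi=1-e^{-w\phi}$, condition (7) therefore follows from
$$\psi'/\psi\ge h\,\big(1+\delta\,(e^\phi-1)\big). \tag{17}$$

Choose $C$ such that $e^x-1\le C(1-e^{-wx})$ on $[0,\theta]$, and define $\phi$ through
$$\psi(y)=(1-e^{-w\theta})\exp\Big(-T(y)-C\int_y^\infty\delta\, h\,e^{-T}\Big).$$
Then $0<\phi\le\theta$ and $e^\phi-1\le C\psi\le Ce^{-T}$. Also $\psi'/\psi=h(1+C\delta e^{-T})$, so (17) holds.

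Since $he^{-T}=(e^{-T})'$, for every $y_1>0$ we have
$$\int_0^\infty\delta\, h\,e^{-T}\le e^{-T(y_1)}+\sup_{y\ge y_1}\delta(y).$$
Letting $\rho\to\infty$ and then $y_1\to\infty$ shows that this integral is $o(1)$. Hence
$$\phi(0)\ge\psi(0)/w=(1-o(1))(1-e^{-w\theta})e^{-\rho}/w.$$
Apply (8) with $z=\sigma^2$, and then let $w\downarrow w_0$ and $\theta\to\infty$. This gives
$$\limsup_{\rho\to\infty}\frac{\mathbb ES^*}{\rho e^\rho}\le w_0. \tag{18}$$

### B. Lower Bound

For $\beta=0$, formula (2) does not involve $S$. It is increasing in $t$ and nonincreasing in $A$. Suppose that a finite set $A$ of users that arrived by time $0$ satisfies $I_i(0,A)<F_i$ for all $i\in A$. Then no member of $A$ can be the first of them to be decoded by time $0$, so $A\subseteq\Phi_0^*$. We construct a large set with this property.

Fix $\epsilon\in(0,1/4)$, and fix $\tau\ge1$ so large that $-\ln(1-e^{2\epsilon-\tau})\le e^{3\epsilon-\tau}$. For $\rho>\tau$, define $\bar y$ by $T(\bar y)=\tau$. Then $\bar y\to\infty$ and $\bar y\le\ln(\rho)/w_0$. Put
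$$k=\lfloor\rho e^{\tau-4\epsilon}\rfloor,\qquad m_j=\sigma^2+(j-1)w_0,\qquad d=\bar y\,m_{k+1}=O(\rho\ln\rho).$$

*Step 1: a seed.* Search backward from a time $b$, starting with $y=\bar y$ and $j=k$. Let $y$ grow at rate $1/m_j$. On meeting a user with $F/W>y$, select it and decrease $j$ by one. The search succeeds if $j$ reaches $0$ before $y$ reaches $2\bar y$. It uses only arrivals in $(b-d,b]$.

On success, call the selected users a *seed*. Number them so that $a_1<\dots<a_k$, and put $a_{k+1}=b$. They satisfy
$$\frac{F_i}{W_i}>\bar y+\sum_{j=i}^k\frac{a_{j+1}-a_j}{m_j}. \tag{19}$$

On the clock $\int T(y)\,dy$, selections occur at rate $m_j$. The available clock time is
$$\Xi=\int_{\bar y}^{2\bar y}T=\rho\,\mathbb E\Big[\frac{e^{-W\bar y}(1-e^{-W\bar y})}{W}\Big]\longrightarrow\frac\tau{w_0}.$$
The success probability is thus $\mathbb P(\sum_{j=1}^k\xi_j/m_j<\Xi)$, where the $\xi_j$ are independent unit exponentials. The sum $\sum_{j=2}^k\xi_j/(j-1)$ has the law of the maximum of $k-1$ unit exponentials. For large $\rho$, the success probability is therefore at least
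$$\mathbb P(w_0\xi_1/\sigma^2<\epsilon)\,(1-e^{2\epsilon-\tau})^k\ge c\exp(-e^{-\epsilon}\rho). \tag{20}$$

*Step 2: many possible positions.* Let $v_0\in[(1-2\epsilon)kw_0,(1-\epsilon)kw_0]$. Define deterministic functions $v,u,r$ on $[0,\bar y]$ by
$$\ln v(y)-3v(y)^{-1/3}=\ln v_0-3v_0^{-1/3}+T(y)-\tau,$$
$$u=\frac v{1+v^{-1/3}},\qquad r(y)=\int_0^yu .$$
Then $v(\bar y)=v_0$ and $v'=-hu$. Since $v\ge v_0\to\infty$, we have, uniformly in $y$ and $v_0$,
$$u(y)=(1+o(1))\,v_0e^{T(y)-\tau}. \tag{21}$$

Because $h\le\rho$, we have $\int_0^{\bar y}e^{T-\tau}\ge(e^{\rho-\tau}-1)/\rho$. Also, $r(\bar y)$ is continuous in $v_0$. By (21), its range therefore contains an interval of length at least $ce^\rho$.

Choose $\lfloor ce^\rho/d\rfloor$ disjoint intervals $(b-d,b]$ with $-b$ in this range. For each, fix a $v_0$ with $r(\bar y)=-b$. The searches in these intervals are independent. By (20), at least one succeeds with probability $1-o(1)$. Take the earliest successful interval, with its $b$ and $v_0$. Conditionally on this choice, the arrivals after $b$ still have their original Poisson law.

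*Step 3: amplification.* Let $A'$ consist of the users that arrive at a time $-r(y)$, with $0\le y<\bar y$, and have $F/W>y$. As $y$ decreases, the process $U_{A'}(-r(y))$ has independent increments. Its mean is $\int_y^{\bar y}hu=v(y)-v_0$, and its variance is at most its mean.

Apply Kolmogorov's maximal inequality on each range $2^jv_0\le v\le2^{j+1}v_0$, $j\ge0$. Outside an event of probability at most $\sum_{j\ge0}32(2^jv_0)^{-1/3}=o(1)$, we obtain
$$U_{A'}(-r(y))\ge v(y)-v_0-\tfrac14v(y)^{2/3}\qquad\text{for all }y\in[0,\bar y].$$

Let $A$ be the union of $A'$ and the seed. The seed has power at least $kw_0\ge v_0$. For large $\rho$, it follows that
$$U_A(-r(y))-1\ge v(y)-\tfrac12v(y)^{2/3}\ge u(y).$$
By (3), the interval $[-r(y),0]$ then contributes at most $W_iy$ to $I_i(0,A)$. Hence $I_i(0,A)<F_i$ for $i\in A'$.

For a seed user $i$, the interval $[b,0]$ contributes at most $W_i\bar y$. Each interval $[a_j,a_{j+1}]$ with $j\ge i$ contributes at most $W_i(a_{j+1}-a_j)/m_j$. So (19) gives $I_i(0,A)<F_i$ for these users as well.

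Therefore, with probability $1-o(1)$,
$$S^*\ge W(A)\ge u(0)\ge(1-o(1))(1-2\epsilon)e^{-4\epsilon}\,w_0\rho e^\rho .$$
Put $Z=S^*/(w_0\rho e^\rho)$. Since $\epsilon$ is arbitrary, $\mathbb E(1-Z)^+\to0$. Together with (18), this gives
$$\mathbb E|Z-1|=\mathbb EZ-1+2\,\mathbb E(1-Z)^+\to0. \qquad ∎$$

## Appendix F: Proof of Theorem 5(b)

Here $\beta<1$. Put $\gamma=1-\beta$ and $q=((1+\theta)^2e^{\gamma\rho}-1)/\gamma$. Since $\rho<\rho_c(\beta)$, we can fix $\theta,\delta>0$ such that
$$q(\beta+\delta)+\delta<1.$$
It suffices to treat small $\epsilon$, so assume that $\Lambda\,\mathbb E(2F/w_0-1/\epsilon)^+\le\delta/2$. Put $M=\epsilon H$ and $z=\sigma^2+(\beta+\delta)M$. Take $H$ large enough that $M\ge\sigma^2$.

Call a time $t$ *exceptional* if at least one of the following holds for the arrivals before $t$:

1. More than $\delta M$ users satisfy $H\le t-a_i\le2MF_i/w_0$.
2. For the marks $(\gamma W,\gamma F)$, some $z$-stopping set $A'$ at time $t$ has $\sum_{i\in A'}W_i>qz$.

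The count in the first condition is Poisson with mean at most $\delta M/2$. By (9) with $x=\theta z$, the second condition has probability at most $Ce^{-\theta^2z}$. A fixed time is therefore exceptional with probability at most $C'e^{-c'H}$. By the Mecke formula for the Poisson process, the expected number of exceptional arrival times in $[0,t_1]$ is at most $\Lambda t_1C'e^{-c'H}$.

Let $t$ be the first time at which $S$ exceeds $M$. It is an arrival time. The set $A=\Phi_{t-}$ satisfies $W(A)>M-1$, and by continuity $I_i(t,A)\le F_i$ for all $i\in A$. Suppose that $t$ is not exceptional.

Since $S\le M$ before $t$, inequality (3) gives $F_i\ge w_0(t-a_i)/(2M)$ for each $i\in A$. So the members of $A$ of age at least $H$ have total power at most $\delta M$.

Let $A'$ be the set of the remaining members. All their samples are still in memory, and $J_A\le z+\gamma U_{A'}$ on those samples. By the strict inequality in (3), $A'$ is a $z$-stopping set for the marks $(\gamma W,\gamma F)$. Hence
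$$W(A)\le qz+\delta M<M-1$$
for large $H$, which is a contradiction.

Thus $t$ is an exceptional arrival time. Taking $t_1=e^{cH}$ with $c=c'/3$ completes the proof. ∎
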